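# Memoryless Digital LQG Control Near the Data-Rate Limit: Integer and Non-Integer Poles

Claude

*Autonomous unpublished manuscript*

*Abstract*— A memoryless linear controller can stabilize a scalar LQG plant with an information rate that exceeds the data-rate limit by $\delta$, at a cost of order $1/\delta$. We ask what the cost becomes when the controller is still memoryless and time-invariant, but sends discrete symbols and is charged for their entropy. The answer depends on the arithmetic of the unstable pole. With $N_\delta=\delta^{-1}\log\delta^{-1}$, the least cost as $\delta\to0$ is $\Theta(N_\delta^2)$ if the pole is an integer and $e^{\Theta(N_\delta)}$ if it is not. The exponential lower bound holds in any dimension, even with i.i.d. shared dither, whenever the product of the unstable poles is not an integer. We match it up to a constant in the exponent for plants with invertible input and output matrices and no poles on the unit circle. The process-noise covariance and the state cost are assumed positive definite throughout.

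## I. INTRODUCTION

Feedback loops are often closed over digital links, by devices with little room for computation. The simplest such loop has a fixed quantizer at the sensor and a fixed lookup table at the actuator. Neither end has to keep a state estimate, an adaptive range or a synchronized schedule.

However the loop is built, an unstable plant needs a rate of at least $h$, the sum of the log-moduli of its unstable poles [2], [3]. Fox and Tishby [1] studied memoryless controllers that are charged for the mutual information between observation and control. By this measure, the lack of memory does little harm near the limit: in the scalar case, rate $h+\delta$ is available at cost $O(1/\delta)$. They note that on a digital link the information only bounds the entropy of the transmitted symbol from below. Appealing to the stabilization problem, they expect the bound to be a good approximation.

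This leads us to ask *"What does a memoryless digital controller pay for operating close to the data-rate limit?"*. We find that a plant with pole $3$ pays polynomially in $1/\delta$, while a plant with pole $2.5$ pays exponentially.

Much of the related research compares bit rates with directed-information lower bounds [5]–[9]. The codes in [6]–[9] come within an additive gap of those bounds. They use memory, including the time-invariant code of [8], and their guaranteed gaps do not vanish as the cost grows. They therefore do not resolve rates near $h$. For fixed alphabets and controllers with memory, a pole $a>1$ requires $\lfloor a\rfloor+1$ symbols [10]. There, rounding moves the threshold. In our scalar problem the threshold is $h$ for every pole, and integrality governs the cost of approaching it.

Memoryless quantized feedback for noiseless plants has been studied through chaotic piecewise-affine maps [11], [12]. One of our two controllers is a noisy version of those, built on self-affine tiles [13], [14]. The other is an event-triggered reset, as in [15]. Our converse is inspired by the information-variance obstruction to finitary coding [16], [17], and it uses a time reversal of the kind found in the thermodynamics of feedback [18].

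This paper has three contributions. First, we prove an exponential lower bound on the cost when $e^h$ is not an integer. To our knowledge, the previously available bounds were the information bounds, which grow polynomially. Second, for plants with invertible input and output matrices and no marginal modes, we give deterministic memoryless controllers whose entropy approaches $h$. Third, for scalar plants we determine the order of the optimal cost for integer poles, and the order of its logarithm for all other poles.

Section II defines the task and Section III the controllers. Section IV states the results and discusses their consequences. The proofs are completed in the appendices.

## II. CONTROL TASK

*Definition 1:* An LQG task consists of a plant

$$x_{t+1}=Ax_t+Bu_t+\xi_t;\qquad y_t=Cx_t+\epsilon_t, \tag{1}$$

with state $x_t\in\mathbb R^n$ and independent white noises $\xi_t\sim\mathcal N(0,\Sigma_\xi)$ and $\epsilon_t\sim\mathcal N(0,\Sigma_\epsilon)$, together with the cost

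$$\mathcal J_\pi=\tfrac12\,\mathbb E[x_t^\intercal Qx_t+u_t^\intercal Ru_t]$$

of a controller $\pi$. We assume $\Sigma_\xi,Q\succ0$ and $\Sigma_\epsilon,R\succeq0$.

As in [1], we consider controllers that induce a stationary process, and we evaluate all quantities in that process.

We assume that $A$ has an eigenvalue outside the unit circle. Counting multiplicities, let

$$m=\prod_{|\lambda_i|>1}|\lambda_i|;\qquad h=\log m,$$

and let $\lambda_-$ and $\lambda_+$ be the smallest and largest factors in the product.

Logarithms are natural. The letters $c$ and $K$ denote positive constants that do not depend on the controller or on $\delta$, and may change from line to line. Asymptotic statements refer to a fixed task as $\delta\to0$.

## III. DIGITAL MEMORYLESS CONTROLLERS

### A. Control model

*Definition 2:* A digital memoryless controller consists of an encoder and a decoder, both time-invariant. The encoder maps $y_t$, possibly at random, to a symbol $z_t$ in a countable alphabet. The decoder outputs $u_t=g(z_t)$.

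The alphabet must be allowed to be infinite, because bounded controls cannot stabilize an unstable plant in Gaussian noise [3].

*Definition 3:* In a dithered controller, the encoder and the decoder may also depend on a shared variable $\theta_t$. The sequence $\{\theta_t\}$ is i.i.d. and independent of the initial state and the noises.

Controllers are undithered unless we say otherwise, and in that case we take $\theta_t$ constant.

### B. Information considerations

The rate of a digital controller is $\mathcal H_\pi=\mathbb H[z_t|\theta_t]$. Without dither,

$$\mathbb I[y_t;u_t]\le\mathbb H[z_t]=\mathcal H_\pi .$$

The entropy bounds from below the expected length of any fixed prefix code, so our lower bounds apply to such codes. Our upper bounds concern the entropy itself. A prefix code may need up to one more bit per step, an overhead that can be shared by independent loops using the same link.

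*Problem 1:* Given an LQG task and $\delta>0$, find

$$\mathcal J(\delta)=\inf\{\mathcal J_\pi:\ \mathcal H_\pi\le h+\delta\}$$

over digital memoryless controllers, with $\inf\emptyset=\infty$.

For comparison, consider a scalar plant with pole $a$ and $B=C=1$, under the analog controller $u_t=(a^{-1}-a)y_t+\eta_t$ with $\eta_t\sim\mathcal N(0,\Sigma_\eta)$ (cf. [4]). A direct computation gives $\mathbb I[y_t;u_t]=\frac12\log(a^2+K/\Sigma_\eta)$, and the cost is affine in $\Sigma_\eta$. Information rate $h+\delta$ therefore costs $O(1/\delta)$, and this order is optimal [5], [7].

The digital problem is governed instead by

$$N_\delta=\frac1\delta\log\frac1\delta .$$

## IV. MAIN RESULT

### A. Cost near the data-rate limit

We first develop the lower bound. Fix a possibly dithered controller with finite cost and $\mathcal H_\pi\le h+\delta$. Project the state onto the unstable invariant subspace along the complementary one, and whiten the noise. Keeping the names $x_t$, $A$ and $n$, we have

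$$x_{t+1}=Ax_t+b(s_t)+\xi_t;\qquad \xi_t\sim\mathcal N(0,I), \tag{2}$$

where $s_t=(\theta_t,z_t)$, $b$ is a fixed function and $|\det A|=m$. The second moment $\sigma^2=\mathbb E\|x_t\|^2$ satisfies $1\le\sigma^2\le K\mathcal J_\pi$.

Let $f$ be the density of $x_t$ and $p$ the conditional distribution of $z_t$ given $\theta_t$. Define the *level* of the state and the *excess surprisal* of the symbol by

$$\psi(x)=-\log\big((2\pi)^{n/2}f(x)\big);\qquad \psi_t=\psi(x_t);\qquad \imath_t=-\log p(z_t|\theta_t)-h .$$

Thus $\mathbb E[\imath_t]\le\delta$. The level is nearly determined by the next $O(\log\sigma)$ symbols and noises.

*Lemma 1:* The level is nonnegative and integrable. For $k\ge1$, the variable $\hat\psi=\psi(x_0-A^{-k}x_k)$ is a function of $(s_t,\xi_t)_{0\le t<k}$, and

$$\mathbb E|\psi_0-\hat\psi|\le e_k+\tfrac12e_k^2;\qquad e_k=\|A^{-k}\|\,\sigma\sqrt{2n\log\sigma+1}.$$

*Proof:* See Appendix I. $\square$

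Let $P_T$ be the law of $(x_T,(s_t,\xi_t)_{0\le t<T})$, and let $\tilde P_T$ be the product of the marginals of these $2T+1$ variables. Under either law, the earlier states are obtained by running (2) backward. Define

$$Y_T=\sum_{t=0}^{T-1}\imath_t+\psi_T-\psi_0 .$$

*Lemma 2:* We have $dP_T/d\tilde P_T\le e^{Y_T}$. Consequently

$$\mathbb D[P_T\|\tilde P_T]\le T\delta, \tag{3a}$$
$$\mathbb E|Y_T|\le T\delta+2, \tag{3b}$$
$$\mathbb E\min(1,Y_T^2)\le 3T\delta, \tag{3c}$$
$$\sigma^2\ge1/(2\delta). \tag{3d}$$

*Proof:* See Appendix I. $\square$

Over horizons much shorter than $1/\delta$, the symbols are therefore nearly independent, and the level must absorb the fluctuations of their total surprisal. The next two lemmas bound the entropy of the level from both sides.

*Lemma 3:* If $e_k\le1$, then $\mathbb H[\lfloor\psi_0\rfloor]\le k\delta+\log(k\delta+1)+K$.

*Lemma 4:* If $m$ is not an integer, then $\mathbb H[\lfloor\psi_0\rfloor]\ge(\frac12-o(1))\log\frac1\delta$, uniformly over controllers.

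*Proof:* See Appendix II for both. $\square$

We now return to the original plant (1).

*Theorem 1:* Consider an LQG task as in Section II.

1) If $m$ is not an integer, then
$$\log\mathcal J(\delta)\ge(1-o(1))\,N_\delta\log\lambda_- .$$
The same bound holds for dithered controllers.

2) If $B$ and $C$ are invertible and $A$ has no eigenvalue on the unit circle, then
$$\log\mathcal J(\delta)\le(2+o(1))\,N_\delta\log\lambda_+ .$$

3) If the assumptions of part 2 hold and the unstable part of $A$ is similar to an integer matrix, then $\mathcal J(\delta)=O(N_\delta^{2/\gamma})$ for some $\gamma\in(0,1]$.

*Proof:* For part 1, work with (2). Fix $1<\lambda<\lambda_-$ and take $k=\lceil\log\sigma/\log\lambda\rceil$. By (3d), $\sigma\to\infty$ as $\delta\to0$. Since $\|A^{-k}\|^{1/k}\to1/\lambda_-$, we have $e_k\le1$ for small $\delta$. Lemmas 3 and 4 then give $k\delta\ge(\frac12-o(1))\log\frac1\delta$. Hence

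$$\log\mathcal J_\pi\ge2\log\sigma-K\ge(1-o(1))N_\delta\log\lambda ,$$

and we let $\lambda\uparrow\lambda_-$. Parts 2 and 3 are proved in Appendices III and IV. $\square$

*Theorem 2:* Consider a scalar LQG task as in Section II, with pole $a$, $|a|>1$, and $B,C\ne0$.

1) If $a$ is an integer, then $\mathcal J(\delta)=\Theta(N_\delta^2)$.

2) If $a$ is not an integer, then
$$(1-o(1))\,N_\delta\log|a|\ \le\ \log\mathcal J(\delta)\ \le\ (2+o(1))\,N_\delta\log|a| .$$

*Proof:* Part 2 is a special case of Theorem 1. For part 1, Appendix IV gives the upper bound, with $\gamma=1$, and Appendix V gives the lower bound. $\square$

### B. Phenomenology

Inverting Theorem 2 gives the rate that a scalar plant needs at a large cost level $\mathcal J$.

| Memoryless controller | Least rate minus $h$ |
|---|---|
| Analog, charged for information | $\Theta(1/\mathcal J)$ |
| Digital, integer pole | $\Theta(\log\mathcal J/\sqrt{\mathcal J})$ |
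| Digital, non-integer pole | $\Theta(\log\log\mathcal J/\log\mathcal J)$ |

The expectation in [1] is thus correct in the sense that the two rates have the same limit. At a given rate near that limit, however, the information bound underestimates the cost exponentially for every non-integer pole.

The mechanism is a balance of volumes. In each step the plant dilutes the state density by a factor $m$, and a symbol of probability $p$ can concentrate it by about $1/p$. If $m$ is an integer, $m$ equally likely symbols balance every step. Otherwise the balance holds only on average, and the level has to store the running discrepancy. By Lemma 4 this takes about $\frac12\log\frac1\delta$ nats or more. By Lemma 3 that amount is paid again in every window of $O(\log\sigma)$ steps, which forces the window to be long.

The lower bounds use stationarity, but they never use the fact that the encoder is memoryless. Adding memory only at the sensor therefore does not avoid them. A clock shared by both ends does remove the exponential cost.

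*Proposition 1:* For any scalar task in Theorem 2, a time-varying memoryless digital controller, started from a suitable uniform initial state, achieves long-term average $\mathbb H[z_t]$ at most $h+\delta$ with average cost $O(N_\delta^2)$.

*Proof:* See Appendix IV. $\square$

Independent plants can also be far cheaper to control together. Plants with poles $\sqrt2$ and $-\sqrt2$ each cost $e^{\Theta(N_\delta)}$ at rate $\frac12\log2+\delta$. Their joint state matrix is similar to $\left[\begin{smallmatrix}0&2\\1&0\end{smallmatrix}\right]$, for which the tile in Appendix IV can be taken to be the unit square. A single memoryless controller therefore handles both at rate $\log2+\delta$ and cost $O(N_\delta^2)$.

## V. DISCUSSION

We have found how the cost of scalar memoryless digital control diverges at the data-rate limit. Unlike the information-cost function, it depends on whether the pole is an integer.

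Some questions are not settled here. The two exponents for non-integer poles differ by a factor of 2. Our upper bounds need invertible $B$ and $C$, and our sharp lower bound for integer poles is proved only without dither. In higher dimensions, we do not know whether the cost can be polynomial when $m$ is an integer but the unstable part of $A$ is not similar to an integer matrix. This appears related to the question of which expanding matrices admit self-affine tiles [14].

## REFERENCES

[1] R. Fox and N. Tishby, "Minimum-information LQG control, Part I: Memoryless controllers," *Proc. IEEE CDC*, 2016. arXiv:1606.01946.

[2] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[3] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

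[4] J. H. Braslavsky, R. H. Middleton and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[5] S. Tatikonda, A. Sahai and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[6] E. I. Silva, M. S. Derpich, J. Østergaard and M. A. Encina, "A characterization of the minimal average data rate that guarantees a given closed-loop performance level," arXiv:1407.0118.

[7] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," arXiv:1612.02126.

[8] T. C. Cuvelier, T. Tanaka and R. W. Heath, "Time-invariant prefix coding for LQG control," arXiv:2204.00588.

[9] E. U. Atay, V. Chandrasekaran and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369.

[10] V. Kostina, Y. Peres, G. Ranade and M. Sellke, "Exact minimum number of bits to stabilize a linear system," arXiv:1807.07686.

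[11] D. F. Delchamps, "Stabilizing a linear system with quantized state feedback," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[12] F. Fagnani, "Chaotic quantized feedback stabilizers: The scalar case," *Commun. Inf. Syst.*, vol. 4, 2004.

[13] C. Bandt, "Self-similar sets 5. Integer matrices and fractal tilings of $\mathbb R^n$," *Proc. Amer. Math. Soc.*, vol. 112, 1991.

[14] J. C. Lagarias and Y. Wang, "Self-affine tiles in $\mathbb R^n$," *Adv. Math.*, vol. 121, 1996.

[15] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *Proc. IEEE CDC*, 2002.

[16] W. Parry, "Finitary isomorphisms with finite expected code lengths," *Bull. London Math. Soc.*, vol. 11, 1979.

[17] N. Harvey and Y. Peres, "An invariant of finitary codes with finite expected square root coding length," *Ergodic Theory Dynam. Systems*, vol. 31, 2011.

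[18] T. Sagawa and M. Ueda, "Generalized Jarzynski equality under nonequilibrium feedback control," *Phys. Rev. Lett.*, vol. 104, 2010.

[19] R. S. Hamilton, "A matrix Harnack estimate for the heat equation," *Comm. Anal. Geom.*, vol. 1, 1993.

[20] B. A. Rogozin, "An estimate for concentration functions," *Theory Probab. Appl.*, vol. 6, 1961.

## APPENDIX I
## PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1:* Let $\mu$ be the law of $x_1-\xi_0$, which is independent of $\xi_0$. Then

$$e^{-\psi(x)}=\int e^{-\|x-v\|^2/2}\,\mu(dv),$$

so $\psi$ is smooth and nonnegative. Comparing $f$ with $\mathcal N(0,\sigma^2I)$ by Gibbs' inequality gives $\mathbb E[\psi_0]\le n\log\sigma+\frac12$.

Let $\mathbb E_x$ denote expectation over $v$ under the probability measure $e^{\psi(x)-\|x-v\|^2/2}\mu(dv)$. Then $\nabla\psi(x)=\mathbb E_x[x-v]$, and by Jensen's inequality

$$\tfrac12\|\nabla\psi(x)\|^2\le\mathbb E_x\big[\tfrac12\|x-v\|^2\big]\le\log\mathbb E_x\big[e^{\|x-v\|^2/2}\big]=\psi(x).$$

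This is a gradient estimate of Hamilton's type [19]. It shows that $\sqrt{2\psi}$ is 1-Lipschitz, so

$$|\psi(x)-\psi(x-v)|\le\|v\|\sqrt{2\psi(x)}+\tfrac12\|v\|^2 .$$

Taking $x=x_0$ and $v=A^{-k}x_k$, the Cauchy–Schwarz inequality gives the stated bound. Finally, by (2),

$$x_0-A^{-k}x_k=-\sum_{t<k}A^{-t-1}(b(s_t)+\xi_t).\qquad\square$$

*Proof of Lemma 2:* Parameterize a trajectory by $(x_0,\theta_0,z_0,\xi_0,\dots,\theta_{T-1},z_{T-1},\xi_{T-1})$. As a reference measure, use Lebesgue measure for $x_0$, counting measure for the symbols, and the true laws of the dithers and noises.

Under $P_T$, each $\theta_t$ and each $\xi_t$ is independent of the variables listed before it, and each conditional probability of a symbol is at most 1. The density of $P_T$ is therefore at most $f(x_0)$.

With the other variables fixed, the map $x_0\mapsto x_T$ is affine with Jacobian $m^T$. The density of $\tilde P_T$ is therefore

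$$m^Tf(x_T)\prod_{t<T}p(z_t|\theta_t)=f(x_0)e^{-Y_T}, \tag{4}$$

which is $P_T$-almost surely positive. This proves $dP_T/d\tilde P_T\le e^{Y_T}$, and hence $\mathbb E[e^{-Y_T}]\le1$.

By stationarity $\mathbb E[Y_T]\le T\delta$, which gives (3a). The inequalities $|y|\le y+2e^{-y}$ and $\min(1,y^2)\le3(y-1+e^{-y})$ give (3b) and (3c).

For (3d), note that $\mathbb I[x_1;\xi_0]\le\delta$ by (3a). The first coordinate of $\xi_0$ can be estimated linearly from that of $x_1$ with mean square error at most $1-\sigma^{-2}$. Since $\xi_0$ is Gaussian,

$$\delta\ge-\tfrac12\log(1-\sigma^{-2})\ge1/(2\sigma^2).\qquad\square$$

## APPENDIX II
## PROOFS OF LEMMAS 3 AND 4

We use a standard bound here and in the next two appendices. For a random $v\in\mathbb Z^n$ and an invertible matrix $M$,

$$\mathbb H[v]\le\log|\det M|+n\log\big(\mathbb E\|M^{-1}v\|+\|M^{-1}\|\big)+K, \tag{5}$$

where $K$ depends only on $n$. Indeed, $\mathbb H[v]$ is the differential entropy of $v$ plus an independent uniform point of the unit cube. Apply $M^{-1}$, and use the fact that a vector of mean norm $\mu$ has differential entropy at most $n\log\mu+K$.

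*Proof of Lemma 3:* The variable $V=\hat\psi-\sum_{t<k}\imath_t$ is a function of $(s_t,\xi_t)_{t<k}$, so $\mathbb I[x_k;V]\le k\delta$ by (3a). Also $\psi_k-V=Y_k+\psi_0-\hat\psi$. By (3b) and Lemma 1, the integer $\lfloor\psi_k\rfloor-\lfloor V\rfloor$ has mean absolute value at most $k\delta+5$. The scalar case of (5) gives

$$\mathbb H[\lfloor\psi_k\rfloor]\le\mathbb I[x_k;V]+\mathbb H[\lfloor\psi_k\rfloor-\lfloor V\rfloor]\le k\delta+\log(k\delta+1)+K .$$

The claim follows by stationarity. $\square$

We next need the Kolmogorov–Rogozin inequality [20], in the following form. Suppose that each of $j$ independent real variables falls in any closed interval of length $\tau$ with probability at most $1-q$. Then their sum falls in any such interval with probability at most $K_0/\sqrt{qj}$, for an absolute constant $K_0$.

*Proof of Lemma 4:* Since $m$ is not an integer, there is a $\tau>0$ with

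$$me^\tau<\lfloor m\rfloor+1;\qquad\lfloor m\rfloor e^\tau<m .$$

Given $\theta_t$, a symbol with $|\imath_t|\le\tau$ has probability between $e^{-\tau}/m$ and $e^\tau/m$. There are at most $\lfloor m\rfloor$ such symbols, so

$$\Pr(|\imath_t|>\tau)\ge q:=1-\lfloor m\rfloor e^\tau/m>0 .$$

Let $j=\lfloor1/\delta\rfloor$, and draw an independent horizon $T\sim\mathrm{Bin}(j,\frac12)$. Under the resulting mixture of the laws $\tilde P_T$, the sum $S=\sum_{t<T}\imath_t$ is independent of $\psi_T$. It is distributed as a sum of $j$ independent variables, each equal to 0 or to a copy of $\imath_0$ with equal probabilities.

An interval of length $\tau$ either misses 0 or lies in $[-\tau,\tau]$. Each summand therefore falls outside it with probability at least $q/2$. By the Kolmogorov–Rogozin inequality, under this mixture $S+\psi_T$ falls in any unit interval with probability at most $K\sqrt\delta$.

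Let $E$ be a finite set of integers and let $y\ge1$. If $\lfloor\psi_0\rfloor\in E$ and $|Y_T|\le y$, then $S+\psi_T\in E+[-y,y+1]$. On this event $dP_T/d\tilde P_T\le e^y$. Using (3b) to bound $\Pr(|Y_T|>y)$ and averaging over $T$,

$$\Pr(\lfloor\psi_0\rfloor\in E)\le3/y+Kye^y|E|\sqrt\delta .$$

Fix $0<\eta<\frac12$. Let $E$ consist of the values that $\lfloor\psi_0\rfloor$ takes with probability at least $\delta^{1/2-\eta}$, so that $|E|\sqrt\delta\le\delta^\eta$. With $y=\frac\eta2\log\frac1\delta$, the right-hand side tends to 0. Hence

$$\mathbb H[\lfloor\psi_0\rfloor]\ge(1-o(1))(\tfrac12-\eta)\log\tfrac1\delta ,$$

and $\eta$ is arbitrary. $\square$

## APPENDIX III
## THE RESET CONTROLLER

In this appendix we prove part 2 of Theorem 1, after a reduction that is also used in Appendix IV.

Since $B$ and $C$ are invertible, the unstable modes can be observed and actuated separately from the stable ones. We leave the stable modes uncontrolled, at a fixed cost. We may thus assume that $B=C=I$ and that all eigenvalues of $A$ are unstable. Write

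$$y_{t+1}=r_t+w_t;\qquad r_t=Ay_t+u_t;\qquad w_t=\xi_t+\epsilon_{t+1}-A\epsilon_t .$$

Both of our controllers keep $r_t$ bounded. The chain $x_{t+1}=r_t-A\epsilon_t+\xi_t$ then satisfies Doeblin's condition, so it has a unique stationary law. Since $u_t=r_t-Ay_t$,

$$\mathcal J_\pi\le K(1+\sup\|r_t\|^2). \tag{6}$$

*The controller.* Fix a large integer $T$. If $\|A^{-T}y_t\|\le1$, the encoder sends an idle symbol and $u_t=0$. Otherwise it performs a *reset*: it sends a nearest point $z_t\in\mathbb Z^n$ to $y_t$, and $u_t=-Az_t$.

At a reset $\|r_t\|\le K$, and at all times $\|A^{-T}r_t\|\le K$. By (6), as $T\to\infty$,

$$\log\mathcal J_\pi\le(2+o(1))\,T\log\lambda_+ . \tag{7}$$

*Frequency of resets.* Let $\rho$ be the stationary probability of a reset, and fix $1<\lambda<\lambda_-$. If consecutive resets occur at times $t$ and $t+j$ with $j\le T$, then

$$1<\|A^{-T}y_{t+j}\|=\Big\|A^{j-1-T}r_t+\sum_{i<j}A^{j-1-i-T}w_{t+i}\Big\|\le K\lambda^{j-T}\big(1+\max_{i<j}\|w_{t+i}\|\big).$$

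A window of $T'=T-\lceil K\log\log T\rceil$ steps therefore contains at most one reset, unless $\|w_t\|>\log T$ somewhere in it. By Gaussian tail bounds, this exception has probability at most $T^{-3}$ for large $T$. Thus $\rho T'\le1+T^{-2}$, which gives

$$\rho T\le1+K\frac{\log\log T}{T}.$$

*Entropy.* At a reset $\|A^{-T}z_t\|\le K(1+\|w_{t-1}\|)$. Splitting according to whether $\|w_{t-1}\|\le\log T$,

$$\mathbb E\big[(1+\|A^{-T}z_t\|)\,1_{\text{reset}}\big]\le K\log T/T .$$

Let $h_2$ be the binary entropy. Applying (5) with $M=A^T$, conditionally on a reset,

$$\mathcal H_\pi\le h_2(\rho)+\rho\Big(Th+n\log\frac{K\log T}{\rho T}+K\Big)\le h+\frac{\log T+K\log\log T}{T}.$$

For any fixed $\eta>0$, the choice $T=\lceil(1+\eta)N_\delta\rceil$ makes this at most $h+\delta$ for small $\delta$. Substituting in (7) completes the proof. $\square$

## APPENDIX IV
## THE TILE CONTROLLER

In this appendix we prove part 3 of Theorem 1 and Proposition 1. We use the reduction of Appendix III, in coordinates where $A$ is an integer matrix.

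*The tile.* We recall some standard facts [13], [14]. Let $\mathcal D$ be a set of $m$ representatives of $\mathbb Z^n/A\mathbb Z^n$, and let

$$\Omega=\Big\{\sum_{i\ge1}A^{-i}d_i:\ d_i\in\mathcal D\Big\}.$$

This set is compact and satisfies $A\Omega=\Omega+\mathcal D$. The closed set $\Omega+\mathbb Z^n$ is mapped onto itself by $A$, so it is invariant under translation by $A^{-j}\mathbb Z^n$ for every $j$. It therefore equals $\mathbb R^n$, and $\Omega$ has interior points by Baire's theorem.

To each word $d_1\dots d_j$ associate the cell $\sum_{i\le j}A^{-i}d_i+A^{-j}\Omega$. Some word, of length $j$ say, has its cell in the interior of $\Omega$. The same then holds for every word that contains it. Hence $\partial\Omega$ is covered by $(m^j-1)^i$ cells of words of length $ij$.

For $r\le\|A\|^{-ij}$, the $r$-neighborhood of each such cell has volume at most $Km^{-ij}$. It follows that, for some $\gamma\in(0,1]$,

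$$\mathrm{vol}\{x:\mathrm{dist}(x,\partial\Omega)\le r\}\le Kr^\gamma;\qquad 0<r\le1. \tag{8}$$

In the scalar case, $\mathcal D=\{0,\dots,m-1\}$ makes $\Omega$ an interval for either sign of $a$, so $\gamma=1$.

*The controller.* Fix a large scale $\Delta$ and an enumeration of $\mathbb Z^n$ that lists $\mathcal D$ first. The encoder sends the first $z_t$ with $Ay_t/\Delta-z_t\in\Omega$, and $u_t=-\Delta z_t$. Then $r_t\in\Delta\Omega$, so $\mathcal J_\pi\le K\Delta^2$ by (6). Moreover, $z_t\in\mathcal D$ whenever $y_t\in\Delta\Omega$.

*Entropy.* On the torus $\mathbb R^n/\Delta\mathbb Z^n$ the state obeys $x_{t+1}=Ax_t+\xi_t$, whose unique stationary law is uniform. The state $x_t$ is independent of $(\epsilon_t,\xi_t,\epsilon_{t+1})$. Hence the image of $r_t$ on the torus is uniform and independent of $w_t$.

If $y_{t+1}\notin\Delta\Omega$, then $r_t/\Delta$ is within $\|w_t\|/\Delta$ of $\partial\Omega$. Projection to the torus does not increase volume, so by (8)

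$$\rho:=\Pr(z_t\notin\mathcal D)\le K\Delta^{-\gamma}.$$

Since $\|z_t\|\le K(1+\|w_{t-1}\|/\Delta)$, we also have $\mathbb E[(1+\|z_t\|)1_{z_t\notin\mathcal D}]\le K\Delta^{-\gamma}$. By (5),

$$\mathcal H_\pi\le\log m+h_2(\rho)+\rho\Big(n\log\frac{K\Delta^{-\gamma}}\rho+K\Big)\le h+K\Delta^{-\gamma}\log\Delta . \tag{9}$$

Taking $\Delta^\gamma$ to be a large constant multiple of $N_\delta$ proves part 3 of Theorem 1. $\square$

*Proof of Proposition 1:* Let $\Delta_0=\Delta$ and $\Delta_{t+1}=m\Delta_t/m_t$, where $m_t=\lfloor m\rfloor$ if $\Delta_t\le2\Delta$ and $m_t=\lceil m\rceil$ otherwise. Then $\Delta_t\in[\Delta,4\Delta]$, so $\log m_t$ has long-term average $h$.

Choose $u_t\in\Delta_{t+1}(\mathbb Z+\frac{m_t-1}2)$ so that $r_t\in[-\frac12\Delta_{t+1},\frac12\Delta_{t+1})$, and let $z_t$ index this choice. It takes at most $m_t$ values when $|y_t|<\frac12\Delta_t$.

Start with $x_0$ uniform on an interval of length $\Delta_0$. Since $|a|\Delta_t=m_t\Delta_{t+1}$, induction shows that $x_t$ is uniform modulo $\Delta_t$. The argument for (9) then gives $\mathbb H[z_t]\le\log m_t+K\Delta^{-1}\log\Delta$ for $t\ge1$, at cost $O(\Delta^2)$. Take $\Delta=KN_\delta$. $\square$

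## APPENDIX V
## LOWER BOUND FOR INTEGER POLES

In this appendix we complete the proof of Theorem 2. Consider (2) with scalar $A=a$, integer $m=|a|\ge2$ and no dither. We must show that $\sigma\ge cN_\delta$ for small $\delta$, so we may assume $\sigma\le\delta^{-2}$.

Take $k=\lceil4\log_m\frac1\delta\rceil$. Then $k\delta\to0$, and $\mathbb E|\psi_0-\hat\psi|\le\delta$ by Lemma 1. We first show that the surprisal and the level are both nearly constant.

*Lemma V.1:* We have $\mathbb E\min(1,\imath_0^2)\le K\delta$. Also, $\Pr(|\psi_0-\psi^*|>1)\le Kk\delta$ for some number $\psi^*$.

*Proof:* For $k\le T\le2k$ and $\omega\in[0,1]$, let

$$\hat Y_T=Y_T+\psi_0-\hat\psi;\qquad F=1-\cos(\omega\hat Y_T).$$

Then $F\le2\min(1,Y_T^2)+|\psi_0-\hat\psi|$, so $\mathbb E[F]\le Kk\delta$ by (3c).

We have $d\tilde P_T\le2\,dP_T+2(\sqrt{dP_T}-\sqrt{d\tilde P_T})^2$, and the integral of the squared difference is at most $\mathbb D[P_T\|\tilde P_T]$. Since $0\le F\le2$, (3a) shows that $F$ also has mean at most $Kk\delta$ under $\tilde P_T$.

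Under $\tilde P_T$, the variable $\hat Y_T$ is the sum of three independent terms:

$$\sum_{t<k}\imath_t-\hat\psi;\qquad\sum_{k\le t<T}\imath_t;\qquad\psi_T .$$

The laws of the first and third do not depend on $T$. Let $\varphi$ and $\chi$ be the characteristic functions of $\imath_0$ and $\psi_0$. Averaging over $T-k\sim\mathrm{Bin}(k,\frac12)$ gives

$$|\chi(\omega)|\,\Big|\frac{1+\varphi(\omega)}2\Big|^k\ge1-Kk\delta .$$

Since $|\frac{1+\varphi}2|^2\le1-\frac12(1-\mathrm{Re}\,\varphi)$ and $k\delta\to0$, it follows that

$$1-\mathrm{Re}\,\varphi(\omega)\le K\delta;\qquad1-|\chi(\omega)|^2\le Kk\delta .$$

Integrate over $\omega$, using $\int_0^1(1-\cos\omega v)\,d\omega\ge c\min(1,v^2)$. The first inequality gives the first claim. The second shows that two independent copies of $\psi_0$ differ by more than 1 with probability at most $Kk\delta$. Fixing a suitable value of one copy gives $\psi^*$. $\square$

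Fix $\tau>0$ with $me^\tau<m+1$. Call a symbol *common* if its excess surprisal lies in $[-\tau,\tau]$, and *rare* otherwise. Let $\rho$ be the probability that $z_t$ is rare.

*Lemma V.2:* For small $\delta$ there are exactly $m$ common symbols, and $\rho\le K/N_\delta$.

*Proof:* Lemma V.1 gives $\rho\le K\delta$. Each common symbol has probability above $1/(m+1)$, and any $m-1$ of them have total probability below $1-m^{-2}$. There are therefore exactly $m$.

Each symbol satisfies $p\,e^{\imath}=1/m$, so $\mathbb E[(e^{\imath_0}-1)1_{\text{common}}]=\rho\ge0$. Using $v\ge e^v-1-v^2$ for $|v|\le1$ and Lemma V.1, we get $\mathbb E[\imath_01_{\text{common}}]\ge-K\delta$.

Each rare symbol has probability at most $\rho\le K\delta$, so its excess surprisal is at least $\frac12\log\frac1\delta$. Hence

$$\delta\ge\mathbb E[\imath_0]\ge\tfrac12\rho\log\tfrac1\delta-K\delta.\qquad\square$$

*Lemma V.3:* For small $\delta$, $\rho\ge c/\sigma$.

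*Proof:* We show that the state seldom visits the edge of the region that the common symbols can hold, although independent uniform symbols would bring it there once in $O(\sigma)$ steps.

*Step 1: the edge is seldom visited.* By (2), $\mathbb E[b(z_t)^2]\le K\sigma^2$, so $|b(z)|\le K\sigma$ for every common $z$. Consider the compact set of sums $-\sum_{i\ge0}a^{-i-1}b(z_i)$ over sequences of common symbols. Let $U\subseteq[-K\sigma,K\sigma]$ be its convex hull. Let $x^*$ be its maximum, attained by a sequence $z_0^*,z_1^*,\dots$.

For common $z$ we have $(U-b(z))/a\subseteq U$, and therefore

$$\mathrm{dist}(ax+b(z),U)\ge2\,\mathrm{dist}(x,U).$$

Let $\bar x_t=x_t+\sum_{i\ge0}a^{-i-1}\xi_{t+i}$. This process is stationary and satisfies $\bar x_{t+1}=a\bar x_t+b(z_t)$. With $D_t=\mathrm{dist}(\bar x_t,U)$, we get $\Pr(D_1\ge2)\ge\Pr(D_0\ge1)-\rho$. By stationarity,

$$\Pr(1\le D_t<2)\le\rho .$$

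The difference $\bar x_t-x_t$ is Gaussian with variance $1/(m^2-1)$ and is independent of $x_t$. Given $|x_t-x^*|\le2$, the event $\bar x_t-x^*\in[1,2)$ thus has probability at least $c$. Hence

$$\Pr(|x_t-x^*|\le2)\le K\rho. \tag{10}$$

*Step 2: a long trajectory that avoids the edge.* Let $T=\lceil\alpha\sigma\rceil$, with a constant $\alpha$ to be chosen. The constants below do not depend on $\alpha$. Let $G$ be the event that

- for every $0\le t<T$, the symbol $z_t$ is common, $|\xi_t|\le\sigma$ and $|x_t-x^*|>2$;
- $|x_T|\le10\sigma$ and $\psi_T-\psi_0\le2$.

Recall that $\sigma\to\infty$ by (3d). Gaussian tails, Chebyshev's inequality, Lemma V.1 and (10) give

$$\Pr(G)\ge0.99-KT\rho-o(1). \tag{11}$$

On $G$, running (2) backward gives $|x_t|\le K_1\sigma$ for all $t\le T$, for a constant $K_1$ that we choose so that also $U\subseteq[-K_1\sigma,K_1\sigma]$. Let $j$ be the least integer with $m^j\ge2K_1\sigma$. For $0\le t\le T-j$, let $F_t$ be the event that

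$$z_{t+i}=z_i^*\ \text{ for all }0\le i<j;\qquad\Big|\sum_{i<j}a^{-i-1}\xi_{t+i}\Big|\le1 .$$

On $G\cap F_t$ we would have, for some $x'\in U$,

$$|x_t-x^*|\le m^{-j}|x_{t+j}-x'|+1\le2,$$

contrary to the definition of $G$. Thus $W=\sum_t1_{F_t}$ vanishes on $G$.

*Step 3: such trajectories are unlikely.* Let $P'$ be $\tilde P_T$ with the symbol distribution replaced by the uniform distribution on the $m$ common symbols. As in (4), its density on sequences of common symbols is $f(x_T)$. The density of $P_T$ is at most $f(x_0)$, and $f(x_0)\le e^2f(x_T)$ on $G$. Therefore

$$\Pr(G)\le e^2P'(W=0).$$

The Gaussian sum in $F_t$ has variance at most $\frac13$, so $\frac23m^{-j}\le P'(F_t)\le m^{-j}$. For $0<i<j$ we have $P'(F_t\cap F_{t+i})\le m^{-j-i}$, and for $i\ge j$ the two events are independent under $P'$.

Put $T'=T-j+1$, which is at least $T/2$ for small $\delta$. Under $P'$, the count $W$ has mean at least $\frac23T'm^{-j}$ and variance at most $3T'm^{-j}$. By Chebyshev's inequality,

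$$P'(W=0)\le7m^j/T'\le K/\alpha .$$

Choose $\alpha$ so that $\Pr(G)\le\frac12$. Then (11) gives $T\rho\ge c$, as claimed. $\square$

Lemmas V.2 and V.3 together give $\sigma\ge cN_\delta$, and therefore $\mathcal J_\pi\ge cN_\delta^2$. $\square$
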